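# Nearest Neighbor Search through Comparisons under Rank Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nearest neighbor search among $n$ objects when the only available operation is to ask which of two objects is closer to a third. The query may play any of the three roles, and cost is the number of questions. Tschopp and Diggavi proposed to describe such a database by its *rank distortion*: if $v$ has rank $r$ with respect to $u$, then the ranks that $u$ and $v$ receive from the database differ on average by between $f(r)$ and $\gamma f(r)$. They stated a search bound for linear $f$.

We determine the cost of exact search for every concave, suitably normalized $f$, up to a factor $O(\log^2 n)$ and a constant factor in $\gamma$. The upper bound holds for every nondecreasing $f$. It uses $O(n^2\log n)$ learning questions and no knowledge of $f$ or $\gamma$.

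When $f$ separates rank $R$ from a rank $r=\Omega(R)$, we show that one of the $R$ nearest neighbors can be found with constant probability in $O(\min\{n/R,\sqrt{n/R}+(n/R)^2/P\})$ questions after $P$ learning questions. In the worst case over such $f$, this is optimal up to constants.

Finally, with no assumption on the database and with complete learning, $O(\epsilon^{-2}\sqrt n\log n)$ questions find an object whose average rank difference from the query is within $1+\epsilon$ of the smallest. The exponent $1/2$ is optimal.

The lower bounds hold for Euclidean databases of size $n=3\cdot2^k$, with $\gamma$ and $R$ above absolute constants.

## I. Introduction

A person looking through photographs can usually say which of two is more like a third, even when no numerical similarity is available. Such answers give each object a ranking of all the others. In general these rankings do not help to locate a new object, so a search algorithm needs some property that ties them together.

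Tschopp and Diggavi [1] considered two such properties. The first is the *disorder constant* $D$ of [3], which bounds the violation of triangle inequalities on ranks. It acts as a dimension bound: on a $d$-dimensional grid, $D$ is exponential in $d$.

The second property, introduced in [1], is *rank distortion*. It asks that two objects be near each other to the extent that the rest of the database ranks them alike. It makes no reference to dimension, and it leads to a *rank-sensitive hash function* that costs one question to evaluate.

The search bound stated in [1] for rank distortion requires the distortion function $f$ to be linear. But linear $f$ implies bounded disorder [1, Lemma 1], so the first property already covers this case. Moreover, the functions observed numerically in [1] are not linear: they rise steeply and then level off. This leaves three questions.

1. Does rank distortion make search possible when the disorder is large?
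2. For which functions $f$ does it do so, and at what cost?
3. Is hashing the right way to use it?

We answer all three. The cost of search is governed by an explicit expression in $f$ and $\gamma$, with matching bounds for concave $f$. It can be polylogarithmic when the disorder is of order $n$. In the worst case, rank distortion gives a quadratic speedup over random sampling and no more. The hash function of [1] attains this speedup, and no adaptive algorithm has a better worst-case tradeoff between learning and search.

### A. Relationship to published works

Search under bounded disorder was introduced by Goyal, Lifshits and Schütze [3] and developed in [4], [1], [2]. Those bounds are polynomial in $D$. The comparison-based structures of Houle and Nett [6] and of Haghiri, Ghoshdastidar and von Luxburg [7] are analyzed under bounded expansion rates, following Karger and Ruhl [5]. The lower bounds of [1], [2] are in terms of $D$. We know of no earlier lower bound under rank distortion.

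The hash function we use and its collision probability are from [1], where it is combined with the table construction of Indyk and Motwani [8]. That construction gives an exponent depending on the gap between the collision probabilities, and each table entry needs many questions. We instead sort the objects by Hamming distance and verify the first few, which is common practice. Our bound for this procedure comes from a counting fact valid for every system of rankings (Lemma 1).

The other algorithmic ingredients also have precedents. Searching a window around the query in a pivot's list goes back to Burkhard and Keller [9], and appears in [10] and in the annulus algorithm of [1]. Sampling near the best object found so far is the idea of [5] and [3]. Sampling at all rank scales at once is familiar from rank-based routing [11]. The last step of Theorem 4 follows the idea of Herold et al. [12], who search among $B$ vectors by reading about $B$ coordinates of the query. We prove the version that we need.

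Our lower bounds hide the answer among equidistant candidates, as in the black-box bounds of Krauthgamer and Lee [13]. The difficulty here is that the rankings themselves define the distance that must agree with them. A hard instance has to realize a prescribed $f$ at every rank, although each list can be binary searched for the query. This construction is the main technical part of the paper.

## II. Definitions and Problem Statement

The database is a set $\mathcal T$ of $n\ge2$ objects, and $q\notin\mathcal T$ is a query. There is a hidden dissimilarity $d$ with $d(x,x)=0$. For each $x$, the other values $d(x,\cdot)$ are positive and distinct. Our algorithms need neither symmetry nor the triangle inequality.

A *question* $\mathcal O(x,u,v)$ asks whether $d(x,u)\le d(x,v)$. In the *learning phase*, $x,u,v\in\mathcal T$. In the *search phase*, $x,u,v\in\mathcal T\cup\{q\}$, as in the hashing and annulus algorithms of [1]. The query does not depend on the algorithm's random choices. Only questions are counted.

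Ranks are counted in $\mathcal T$. For $x\in\mathcal T$ and $u\in\mathcal T\cup\{q\}$, put
$$r_x(u)=|\{y\in\mathcal T:d(x,y)<d(x,u)\}|.$$
Write $r_q(v)=j$ if $v$ is the $j$-th nearest database object to $q$. An *$R$-nearest neighbor* is an object $v$ with $r_q(v)\le R$.

**Definition 1.** The *profile distance* between $u,v\in\mathcal T\cup\{q\}$ is
$$\Delta(u,v)=\frac1n\sum_{x\in\mathcal T}|r_x(u)-r_x(v)|.$$

It is symmetric and satisfies the triangle inequality.

**Definition 2** (after [1]). Let $f:[0,n]\to[0,\infty)$ be nondecreasing, with $f(0)=0<f(1)$, and let $\gamma\ge1$. The instance $(\mathcal T,q)$ has *rank distortion $(f,\gamma)$* if, for all distinct $u,v\in\mathcal T\cup\{q\}$,
$$f(r_u(v))\le\Delta(u,v)\le\gamma f(r_u(v)).$$

Our $f$ is that of [1] divided by $n$. Every instance satisfies $f(n)\le n$ and $\gamma f(n)\ge n/3$, because $\Delta\le n$ and the average of $\Delta$ over database pairs is $(n+1)/3$.

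**Definition 3.** Let $N(t)$ be the largest integer $r\le n$ with $f(r)\le t$. For $\lambda\ge1$ and integers $1\le r\le n$, put
$$A_r=\frac{N(\lambda f(r))}{r},\qquad W_r=\frac{\lambda f(r)}{r},\qquad H_r=\frac{n}{\lambda f(r-1)},$$
with $H_1=\infty$. The *search number* is
$$\Phi(f,\lambda)=\max_{1\le r\le n}\min\{A_r,W_r,H_r\}.$$

The three terms correspond to three ways of making progress at rank $r$: sampling near a known good object, scanning a window in a random list, and hashing.

"With high probability" (w.h.p.) means with probability at least $1-1/n$. All constants hidden by $O$, $\Omega$, $\Theta$ and $\asymp$ are absolute.

## III. Contributions

Our first result says that the search number is the cost of exact search.

**Theorem 1.**

(a) *After $O(n^2\log n)$ learning questions, Algorithm 2 with an integer budget $m\ge1$ asks $O(m\log^2n)$ search questions. If the instance has rank distortion $(f,\gamma)$ and $m\ge\Phi(f,2\gamma)$, it returns the nearest neighbor w.h.p.*

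(b) *There are absolute constants $c_1,C_1>0$ with the following property. Let $n=3\cdot2^k$, let $f$ be concave, and suppose that $C_1f(n)\le n\le\gamma f(n)/C_1$. Any algorithm that finds the nearest neighbor with probability at least $2/3$ on every Euclidean instance of rank distortion $(f,\gamma)$ needs at least*
$$c_1\Phi(f,\gamma/C_1)-1$$
*search questions. This holds even if it knows $f$ and $\gamma$ and has unlimited learning.*

The normalization in (b) is, up to constants, necessary for any instance to exist.

For linear $f$ we have $\Phi(f,2\gamma)\le2\gamma$, so $O(\gamma\log^2n)$ questions suffice. For $f$ constant on $[1,n]$, part (b) gives $\Omega(n)$. Thus $f$ must separate small ranks from larger ones before any speedup is possible. The next theorem shows that one such separation is enough, whatever $f$ does elsewhere.

**Theorem 2.** *Let $L\ge1$ be an integer and let $0<\epsilon\le1$.*

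(a) *Consider any instance, let $u^*$ be the nearest neighbor of $q$, and put*
$$K=|\{v\in\mathcal T:\Delta(q,v)\le(1+\epsilon)\Delta(q,u^*)\}|.$$
*For any $B\ge1$, Algorithm 1 uses $nL$ learning questions and at most $L+B$ search questions. It returns $u^*$ with probability at least*
$$1-\frac{K+1+64n/(\epsilon^2L)}{B}.$$
*Under rank distortion $(f,\gamma)$ we have $K\le N((1+\epsilon)\gamma f(1))$.*

(b) *Suppose that the instance has rank distortion $(f,\gamma)$ and that $N((1+\epsilon)\gamma f(r))\le R$ for an integer $r\ge1$. Given $r$ and $\epsilon$, one can find an $R$-nearest neighbor with probability at least $2/3$ using $O(nL/r)$ learning questions and $O(L+n/(\epsilon^2rL))$ search questions.*

In particular, $O(K+\sqrt n/\epsilon)$ questions find the exact nearest neighbor with constant probability. This bound and its learning cost are both optimal. Let $\mathcal F_R$ be the class of concave distortion functions that are linear on $[0,R]$.

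**Theorem 3.** *There is an absolute constant $\gamma_0$ with the following property. Let $n=3\cdot2^k$. Suppose that an algorithm, which is given $f$, uses $P$ learning questions and $Q\ge1$ search questions. Suppose also that, for every $f\in\mathcal F_R$, it finds an $R$-nearest neighbor with probability at least $2/3$ on every Euclidean instance of rank distortion $(f,\gamma_0)$. Then*
$$Q=\Omega\left(\min\left\{\frac nR,\ \sqrt{\frac nR}+\frac{(n/R)^2}{P}\right\}\right).$$
*For $R>2\gamma_0$, this bound is attained up to a constant factor.*

If the profile distance itself is the measure of similarity, no hypothesis is needed.

**Theorem 4.** *Let $0<\epsilon\le1$. On every instance, after $O(n^2\log n)$ learning questions, $O(\epsilon^{-2}\sqrt n\log n)$ search questions find, with probability at least $2/3$, an object $v$ with*
$$\Delta(q,v)\le(1+\epsilon)\min_{u\in\mathcal T}\Delta(q,u).$$
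*For every fixed $\kappa\ge1$ and large $n=3\cdot2^k$, a $\kappa$-approximation requires $\Omega(\sqrt{n/\kappa})$ search questions, even with unlimited learning.*

Finally, rank distortion covers databases far outside the bounded-disorder setting. On these, it is essential to ask how database objects rank the query.

**Corollary 1.** *For large $n=3\cdot2^k$, there is a Euclidean database of disorder $\Omega(n)$ and a family of queries such that:*

- *Algorithm 2 finds each nearest neighbor w.h.p. in $O(\log^2n)$ questions.*
- *An algorithm whose search questions all have the form $\mathcal O(q,u,v)$ needs $\Omega(n)$ of them to succeed with probability $2/3$.*

## IV. Searching with Unknown Characterization

None of the algorithms in this section takes $f$ or $\gamma$ as input.

### A. Rank-Sensitive Hashing

Two database objects never share a position in a list. This alone limits how many objects can have a profile close to that of the query.

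**Lemma 1.** *In every instance, the $j$-th smallest value of $\Delta(q,v)$ over $v\in\mathcal T$ is at least $(j-1)/4$.*

A *random cut* [1] chooses $x,y\in\mathcal T$ independently and uniformly, and gives each object $u$ the bit $\mathcal O(x,u,y)$. For $L$ independent cuts, let $\operatorname{ham}(v)$ be the number of bits on which $v$ and $q$ differ.

**Lemma 2.** *Fix $u\in\mathcal T$ and $0<\epsilon\le1$. Call $v$ far if $\Delta(q,v)>(1+\epsilon)\Delta(q,u)$. Every far $v$ satisfies*
$$\Pr[\operatorname{ham}(v)\le\operatorname{ham}(u)]\le\exp\left(-\frac{\epsilon^2L\,\Delta(q,v)}{16n}\right).$$
*The expected number of far objects with $\operatorname{ham}(v)\le\operatorname{ham}(u)$ is at most*
$$M=1+\frac{64n}{\epsilon^2L}.$$

> **Algorithm 1: Hash and verify** (parameters $L,B$)
>
> *Learning.* Draw $L$ cuts and store the bits of every database object.
>
> *Search.* Obtain the $L$ bits of $q$ and order the objects by $\operatorname{ham}$. Among the first $B$ objects, find the closest to $q$ by direct comparisons and return it.

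Lemmas 1 and 2 are proved in Appendix A, and Theorem 2 in Appendix B. For Theorem 4, the final comparisons are replaced by estimates of profile distances (Appendix D).

### B. Combining Three Lists

Hashing is cheap where profile distances are large. A window in a random list is cheap where they are small. Sampling near the current best object is cheap where $f$ grows steadily. We do not know which case applies, so we try all three.

To *probe* an ordering of $\mathcal T$, take each $s=1,2,4,\dots,2^{\lceil\log_2n\rceil}$ and draw $m$ objects independently and uniformly from the first $\min(s,n)$ positions.

> **Algorithm 2: Three lists** (parameter $m$)
>
> *Learning.* Sort $\mathcal T$ with respect to every $x\in\mathcal T$.
>
> *Search.* Draw $L=\lceil64m\ln n\rceil$ cuts and obtain the bits of $q$. Let $p$ be any database object. Repeat the following for $C\log n$ rounds, where $C$ is a large absolute constant.
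>
> 1. Choose $x\in\mathcal T$ uniformly and find $r_x(q)$ by binary search.
> 2. Probe the three orderings of $\mathcal T$ by $r_p(v)$, by $|r_x(v)-r_x(q)|$, and by $\operatorname{ham}(v)$.
> 3. Replace $p$ by the closest object to $q$ among $p$ and the objects drawn.
>
> Return $p$.

The bits of database objects are read from the sorted lists at no cost. Theorem 1(a) is proved in Appendix C.

If no suitable budget is known, one can run $m=1,2,4,\dots$ and retain the best object. After $O((1+\Phi(f,2\gamma))\log^2n)$ questions, the retained object is the nearest neighbor w.h.p.

## V. Lower Bound

We hide the query in one of $m$ clusters of size $a$. Corresponding members of these clusters are adjacent in almost every list, so locating the query in a typical list does not identify its cluster. The required profile distance between clusters comes from a few exceptional lists, which move a cluster a long way.

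Let $h=2^k\ge8$ and $n=3h$. Let $a\ge1$ and $m\ge2$ be powers of two with $b=am\le h$. We realize any nondecreasing $g:[1,n]\to[1,n]$ such that
$$g(r)/r\text{ is nonincreasing},\qquad g(r)\ge r,\qquad g(a)=g(b)\ge b.\tag{1}$$
These conditions imply $g(r)\ge mr$ for $r\le a$.

### A. The Database

A *block* of size $s$, a power of two, is a set $\{is,\dots,(i+1)s-1\}\subseteq\{0,\dots,h-1\}$. Blocks of size $a$ are *clusters*, and blocks of size $b$ are *superclusters*. For $u\ne v$, let $\sigma(u,v)$ be the size of the smallest block containing both.

Write $u=bi+ac+j$ with $0\le c<m$ and $0\le j<a$. Call $c$ the *cluster index* of $u$, and put
$$\pi(u)=bi+mj+c.$$
The order $\pi$ interleaves the clusters of each supercluster.

**Separating sets.** We define $h/2$ subsets of $\{0,\dots,h-1\}$, with repetitions allowed. For each size $s\in\{2,4,\dots,h\}$, let $\ell(s)$ be the largest power of two not exceeding $g(s)$. Then $\ell(s)\ge s$.

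The sizes in $(a,b]$ form the *special run*. Divide the remaining sizes into maximal intervals of consecutive sizes on which $\ell$ is constant. These are the *ordinary runs*. Each run has the form $(s,s']$, where $s$ and $s'$ are powers of two.

Consider an ordinary run $(s,s']$ with value $\ell$. If $\ell$ is below a large absolute constant $\ell_0$, the run contributes no sets. Otherwise choose $s'/s\le\ell$ binary words of length $\ell/64$ at pairwise Hamming distance at least $\ell/256$. Random words have this property with positive probability, by Hoeffding's inequality. Give $u$ the word numbered $\lfloor(u\bmod s')/s\rfloor$. Each coordinate defines a set, consisting of the objects whose bit there is $1$.

The special run has one of three types.

- **Coded:** treat it as an ordinary run.
- **Sparse**, allowed if $mg(a)\le h$: for each $c<m$, take $\lfloor g(a)/8\rfloor$ copies of the set of all objects with cluster index $c$.
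- **Random**, allowed if $g(a)\ge n^{1/3}$: take $h/8$ sets, each containing each of the $h/a$ clusters independently with probability $g(a)/(2n)$.

Add $\lceil g(1)/24\rceil$ empty sets, called *private*.

Each value $\ell\le2h$ occurs in at most two ordinary runs. Hence the ordinary, special and private sets each number at most $h/8$. Pad with further empty sets to obtain $S_0,\dots,S_{h/2-1}$.

The set $S_e$ defines two lists. The list $\Lambda_{2e}$ has $S_e$ before its complement, and $\Lambda_{2e+1}$ has it after. Within each part the order is $\pi$. Write $\Lambda_x(v)\in\{0,\dots,h-1\}$ for the position of $v$.

**Distances.** The database consists of three copies $G_0,G_1,G_2$ of $\{0,\dots,h-1\}$, called *groups*. Let $\oplus$ denote bitwise exclusive or. Within a group, put
$$d(u,v)=\begin{cases}u\oplus v&\text{if $u,v$ are in the same cluster},\\ a+(\pi(u)\oplus\pi(v))&\text{otherwise}.\end{cases}$$
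For $t\in\{0,1,2\}$, $x\in G_t$ and $v\in G_{t+1}$, with group indices modulo 3, put
$$d(x,v)=d(v,x)=10(t+1)h^2+2h\pi(x)+\Lambda_x(v).\tag{2}$$
Thus $x\in G_t$ ranks its own group first and each other group contiguously. It orders $G_{t+1}$ by $\Lambda_x$ and $G_{t-1}$ by $\pi$. The use of three groups lets us prescribe the lists $\Lambda_x$ while keeping $d$ symmetric.

### B. The Query

Choose a *target cluster* in $G_0$, with first element $u^*=bi+ac$. Put $u_0=bi$ and $\pi(q)=bi-\frac12$.

The query belongs to all private sets. It belongs to any other set exactly when $u^*$ does. There is one exception: in the coded type with $a=1$, we use $u_0$ in place of $u^*$ in this membership rule.

Distances to $q$ are symmetric and are defined as follows.

- For $x$ in the target cluster, $d(q,x)=(u^*\oplus x)+\frac12$.
- For any other $x\in G_0$, $d(q,x)=a+(\pi(x)\oplus bi)+\frac12$.
- For $v\in G_1$, $d(q,v)=10h^2+2h\pi(q)+v$.
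- For $x\in G_2$, insert $q$ into its part of $\Lambda_x$ according to $\pi$. Give it the corresponding half-integer position $\Lambda_x(q)$ and use (2).

The $a$ nearest neighbors of $q$ are exactly the members of the target cluster.

**Lemma 3.** *These instances can be realized in Euclidean space, with the database independent of the target. There is an absolute constant $C_0\ge1$ such that, for every target and all distinct $u,v\in\mathcal T\cup\{q\}$,*
$$g(r_u(v))/C_0\le\Delta(u,v)\le C_0\,g(r_u(v)).$$
*For the random type, the inequalities hold with probability $1-o(1)$ as $n\to\infty$.*

**Lemma 4.** *Choose the target uniformly. Consider an algorithm with $Q$ search questions, and the probability that it returns a member of the target cluster.*

1. *For the sparse type, and for the coded type with $a=1$, this probability is at most $(2Q+1)/m$, even with unlimited learning.*
2. *The same bound holds for the coded type with any $a$, if all search questions have the form $\mathcal O(q,u,v)$.*
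3. *For the random type, with $P$ learning questions, it is at most*
$$\frac{3Q+1}{m}+\frac{6Pa\,g(a)}{n^2}.$$

These lemmas are proved in Appendices E and F. All our lower bounds follow by choosing $a$, $m$ and $g$ (Appendices G–I).

## VI. Conclusions

Rank distortion supports efficient search on databases whose disorder is of order $n$. For concave $f$, three simple techniques together are optimal, up to logarithmic factors and a constant factor in $\gamma$. When only one separation in $f$ is known, hashing alone gives the optimal tradeoff, with search exponent $1/2$.

Several questions remain. Our lower bounds do not cover $\gamma$ close to $1$, and their Euclidean instances have high dimension. We have not determined the logarithmic factors in Theorem 1, or the least learning cost for each individual $f$. We have also not tried to minimize computation between questions.

## References

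[1] D. Tschopp and S. Diggavi, "Approximate nearest neighbor search through comparisons," arXiv:0909.2194, 2009.

[2] D. Tschopp, S. Diggavi, P. Delgosha and S. Mohajer, "Randomized algorithms for comparison-based search," NIPS, 2011.

[3] N. Goyal, Y. Lifshits and H. Schütze, "Disorder inequality: a combinatorial approach to nearest neighbor search," WSDM, 2008.

[4] Y. Lifshits and S. Zhang, "Combinatorial algorithms for nearest neighbors, near-duplicates and small-world design," SODA, 2009.

[5] D. Karger and M. Ruhl, "Finding nearest neighbors in growth-restricted metrics," STOC, 2002.

[6] M. Houle and M. Nett, "Rank-based similarity search: reducing the dimensional dependence," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2015.

[7] S. Haghiri, D. Ghoshdastidar and U. von Luxburg, "Comparison based nearest neighbor search," AISTATS, 2017; arXiv:1704.01460.

[8] P. Indyk and R. Motwani, "Approximate nearest neighbors: towards removing the curse of dimensionality," STOC, 1998.

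[9] W. Burkhard and R. Keller, "Some approaches to best-match file searching," *Commun. ACM*, 1973.

[10] R. Fagin, R. Kumar and D. Sivakumar, "Efficient similarity search and classification via rank aggregation," SIGMOD, 2003.

[11] D. Liben-Nowell, J. Novak, R. Kumar, P. Raghavan and A. Tomkins, "Geographic routing in social networks," *PNAS*, 2005.

[12] M. Herold, D. Nanongkai, J. Spoerhase, N. Varma and Z. Wu, "Sublinear data structures for nearest neighbor in ultra high dimensions," SoCG, 2025.

[13] R. Krauthgamer and J. Lee, "The black-box complexity of nearest neighbor search," ICALP, 2004.

[14] Y. Bilu and N. Linial, "Monotone maps, sphericity and bounded second eigenvalue," *J. Combin. Theory Ser. B*, 2005.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $V$ consist of $j$ objects with the smallest values of $\Delta(q,\cdot)$. For each $x$, the ranks $r_x(v)$, $v\in V$, are distinct integers. Their total distance from the integer $r_x(q)$ is therefore at least the sum of the first $j$ terms of $0,1,1,2,2,\dots$, which is $\lfloor j^2/4\rfloor$. Averaging over $x$ gives
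$$\max_{v\in V}\Delta(q,v)\ge\frac{\lfloor j^2/4\rfloor}{j}\ge\frac{j-1}{4}.\qquad\blacksquare$$

*Lemma 2.* The cut $(x,y)$ gives $v$ the bit $1$ exactly when $r_x(y)\ge r_x(v)$, and the same holds for $q$. Since $r_x(y)$ is uniform on $\{0,\dots,n-1\}$, the cut separates $v$ from $q$ with probability $p_v=\Delta(q,v)/n$.

Let $Z\in\{-1,0,1\}$ be the contribution of one cut to $\operatorname{ham}(v)-\operatorname{ham}(u)$. Put $\alpha=\Pr[Z=1]$ and $\beta=\Pr[Z=-1]$. Then $\alpha-\beta=p_v-p_u>0$, $\alpha\le p_v$ and $\beta\le p_u$. Hence
$$\sqrt\alpha-\sqrt\beta=\frac{p_v-p_u}{\sqrt\alpha+\sqrt\beta}\ge\sqrt{p_v}-\sqrt{p_u}\ge\frac\epsilon4\sqrt{p_v},$$
where we used $1-(1+\epsilon)^{-1/2}\ge\epsilon/4$. Markov's inequality gives
$$\Pr[\operatorname{ham}(v)\le\operatorname{ham}(u)]\le\inf_{0<z\le1}(\mathbb Ez^Z)^L=\bigl(1-(\sqrt\alpha-\sqrt\beta)^2\bigr)^L\le e^{-\epsilon^2Lp_v/16}.$$
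By Lemma 1, the sum of these probabilities over far objects is at most
$$\sum_{j\ge1}\exp\left(-\frac{\epsilon^2L(j-1)}{64n}\right)\le1+\frac{64n}{\epsilon^2L}.\qquad\blacksquare$$

### B. Proof of Theorem 2

(a) Apply Lemma 2 with $u=u^*$. Exactly $K$ objects, including $u^*$, are not far. The expected position of $u^*$ in the Hamming order is thus at most $K+M$, however ties are broken. Markov's inequality gives the stated probability.

Under rank distortion, each of these $K$ objects satisfies $f(r_q(v))\le(1+\epsilon)\gamma f(1)$. This gives the bound on $K$.

(b) Keep each object independently with probability $p=\min(1,3/r)$. Abort if more than $30n/r$ objects are kept, which has probability at most $1/10$. Run Algorithm 1 on the kept objects with $B=\lfloor10pM\rfloor+1$, drawing the cuts from all of $\mathcal T$. The question counts are as claimed.

With probability at least $1-e^{-3}$, some $r$-nearest neighbor $u$ is kept. Condition on which of the $r$ nearest neighbors are kept, and note that $r\le R$. Every $v$ with $r_q(v)>R$ satisfies
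$$\Delta(q,v)\ge f(r_q(v))>(1+\epsilon)\gamma f(r)\ge(1+\epsilon)\Delta(q,u).$$
By Lemma 2, the expected number of kept objects of rank greater than $R$ that precede $u$ is at most $pM$. With probability at least $9/10$, there are fewer than $B$ of them. The first $B$ objects then include an $R$-nearest neighbor, so the returned object is one.

The total failure probability is at most $1/5+e^{-3}<1/3$. $\blacksquare$

### C. Proof of Theorem 1(a)

The cuts cost $O(m\log n)$ questions, and so does each round. This gives the stated count.

Use Definition 3 with $\lambda=2\gamma$. Let $r^*$ be the least $r$ with $\min(W_r,H_r)\le m$, and put $r^*=\infty$ if there is none. Since $m\ge\Phi(f,2\gamma)$,
$$N(2\gamma f(r))\le mr\qquad\text{for all }r<r^*.\tag{3}$$

We use the following property of probing. If good objects make up a fraction at least $1/(18m)$ of some prefix, then a probe draws a good object with probability at least $1-e^{-1/36}$. Indeed, one of the sampled prefixes contains that prefix and is at most twice as long.

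Consider a round that begins with $r=r_q(p)\ge2$.

**Case 1: $r<r^*$.** Call $v$ good if $r_q(v)\le r/2$. There are at least $r/3$ good objects. Each satisfies
$$f(r_p(v))\le\Delta(p,v)\le\Delta(p,q)+\Delta(q,v)\le2\gamma f(r).$$
By (3), they all lie in the first $mr+1$ positions of the list of $p$. The probing property applies.

In the remaining cases, $r\ge r^*$. Put $j=\max(1,r^*-1)$, and call the $j$ nearest neighbors good.

**Case 2: $r\ge r^*$ and $W_{r^*}\le m$.** Every good $v$ has
$$\Delta(q,v)\le\gamma f(r^*)\le mr^*/2\le mj.$$
With probability at least $1/2$ over $x$, the average of $|r_x(v)-r_x(q)|$ over good objects is at most $2mj$. In that event, at least $j/2$ good objects have $|r_x(v)-r_x(q)|\le4mj$. The objects satisfying this inequality form a prefix of the second ordering, of length at most $8mj+1\le9mj$. The probing property applies.

**Case 3: $r\ge r^*$ and $W_{r^*}>m$.** Now $H_{r^*}\le m$. Hence $r^*\ge2$, $j=r^*-1$ and $2\gamma f(j)\ge n/m$.

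If $u$ is good and $\Delta(q,v)>2\gamma f(j)$, then Lemma 2 with $\epsilon=1$ gives
$$\Pr[\operatorname{ham}(v)\le\operatorname{ham}(u)]\le e^{-L/(16m)}\le n^{-4}.$$
Except with probability $n^{-2}$, no such $v$ precedes any good object. This event depends only on the initial cuts, and we condition on it. By (3), at most $mj$ objects have $\Delta(q,v)\le2\gamma f(j)$. So all $j$ good objects lie in the first $mj$ positions of the Hamming order, and the probing property applies.

In every case, conditionally on the past, the round finds a good object with probability at least $1/80$. A success in Case 2 or 3 either finds the nearest neighbor or moves the search permanently to Case 1. A success in Case 1 at least halves the rank. Therefore $1+\log_2n$ successes suffice.

For large $C$, the Chernoff bound shows that the rounds fail with probability at most $n^{-3}$. The total failure probability is less than $1/n$. $\blacksquare$

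### D. Proof of the Upper Bound in Theorem 4

Sort all lists in the learning phase. Take $L=\lceil\epsilon^{-2}\sqrt n\log n\rceil$ cuts. Let $V$ be the first
$$B=\min(n,\lfloor10M\rfloor+1)=O(\sqrt n/\log n)$$
objects in the Hamming order. Apply Lemma 2 with $u$ a minimizer of $\Delta(q,\cdot)$. With probability at least $9/10$, the set $V$ contains a $(1+\epsilon)$-approximate minimizer.

Take a minimum spanning tree of $V$ under $\Delta$, with edge set $E$, and put
$$w_x=\sum_{\{u,v\}\in E}\frac{|r_x(u)-r_x(v)|}{n\Delta(u,v)}.$$
These weights are positive and sum to $B-1$. Every edge on the tree path between $u$ and $v$ has length at most $\Delta(u,v)$. Consequently,
$$|r_x(u)-r_x(v)|\le nw_x\Delta(u,v)\qquad(u,v\in V).$$

Sample $x$ with probability $w_x/(B-1)$ and find $r_x(q)$ by binary search. For each $v\in V$, form
$$X_v=\frac{(B-1)\,|r_x(q)-r_x(v)|}{nw_x}.$$
Then $\mathbb EX_v=\Delta(q,v)$. Moreover, $|X_u-X_v|\le B\Delta(u,v)$ and $\mathbb E|X_u-X_v|\le\Delta(u,v)$. So the variance of $X_u-X_v$ is at most $B\Delta(u,v)^2$.

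By Bernstein's inequality and a union bound, $O(\epsilon^{-2}B\log n)$ samples estimate every difference $\Delta(q,u)-\Delta(q,v)$ within $\epsilon\Delta(u,v)$, with probability at least $9/10$. Let $\hat v$ have the smallest sample mean, and let $v$ be the true minimizer in $V$. Then
$$\Delta(q,\hat v)\le\Delta(q,v)+\epsilon\bigl(\Delta(q,\hat v)+\Delta(q,v)\bigr).$$
The overall approximation factor is $(1+\epsilon)^2/(1-\epsilon)$. The number of questions is $L+O(\epsilon^{-2}B\log^2n)$. Running the procedure with $\epsilon/8$ in place of $\epsilon$ proves the claim. $\blacksquare$

### E. Proof of Lemma 3

**Euclidean realization.** We use the standard perturbation of a regular simplex (see [14]). Replace every nonzero distance $d$ by $\sqrt{1+\eta d}$. This changes no comparison. At $\eta=0$, the Gram matrix based at one object is positive definite, and it remains so for small $\eta>0$. There are finitely many instances, so one $\eta$ works for all. We may fix the realization of $\mathcal T$ in $\mathbb R^n$ and add any one query to it.

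**Pairs in one group.** Let $u\ne v$ lie in one group, and put $\sigma=\sigma(u,v)$. If $\sigma\le a$ or $\sigma>b$, then $\sigma/2\le r_u(v)<\sigma$. Otherwise $a\le r_u(v)<b$. In all cases, (1) gives
$$g(r_u(v))\asymp g(\sigma).\tag{4}$$

Let $\operatorname{sep}(u,v)$ count the sets containing exactly one of $u,v$. A run $(s,s']$ contributes only if $s<\sigma$. The ordinary runs that do so contribute $O(g(\sigma))$ in total, by a geometric sum. The special run contributes only if $\sigma>a$, and then it contributes $O(g(a))$.

Conversely, the run containing $\sigma$ contributes $\Omega(g(\sigma))$, unless $g(\sigma)$ is below an absolute constant.

For the random type, both statements about the special run follow from the Chernoff bound. The number of special sets separating two given clusters is binomial, with mean between $g(a)/48$ and $g(a)/24$. Since $g(a)\ge n^{1/3}$, all these numbers are within a factor $2$ of their means with probability $1-o(1)$.

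Thus, for every type,
$$1+\operatorname{sep}(u,v)\asymp g(\sigma).\tag{5}$$

Put $\sigma'=m\sigma$ if $\sigma\le a$, and $\sigma'=\max(b,\sigma)$ otherwise. The numbers $\pi(u)$ and $\pi(v)$ lie in a common block of size $\sigma'$. By (1), $\sigma'\le g(\sigma)$. We now bound $|r_x(u)-r_x(v)|$ for each kind of $x$.

- *$x$ is in the same group.* If neither $u$ nor $v$ is in the cluster of $x$, their distances from $x$ differ by less than $\sigma'$. So do their ranks, since distances from $x$ are distinct integers. If both are in that cluster, the difference is less than $\sigma$. If exactly one is, then $x,u,v$ lie in a block of size $\max(b,\sigma)=\sigma'$, and this block fills the first $\sigma'$ ranks of $x$.
- *$x$ orders the group by $\pi$, or by a list whose set does not separate $u$ and $v$.* The difference is at most $|\pi(u)-\pi(v)|<\sigma'$.
- *$x$ uses a set $S$ with $u\in S$ and $v\notin S$, or the reverse.* Passing from the first list of $S$ to the second moves members of $S$ back by $h-|S|$ and all other objects forward by $|S|$. The two rank differences therefore sum to exactly $h$.

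Distinct database objects have distinct ranks, so $\Delta(u,v)\ge1$. Altogether,
$$\max\{1,\operatorname{sep}(u,v)/3\}\le\Delta(u,v)\le\operatorname{sep}(u,v)/3+\sigma'.$$
By (4) and (5), $\Delta(u,v)\asymp g(\sigma)\asymp g(r_u(v))$.

**Pairs in different groups.** Regard $q$ as belonging to $G_0$. Let $v\in\mathcal T$, and let $u$ lie outside the group of $v$. Both $r_u(v)$ and $r_v(u)$ are at least $h$, so their $g$-values lie in $[h,n]$.

There are $h/4$ objects $x$ in the group of $v$ with $\pi(x)\oplus\pi(v)<h/4$. Each satisfies
$$r_x(v)\le d(x,v)<a+h/4\le3h/4,\qquad r_x(u)\ge h.$$
Hence $h/48\le\Delta(u,v)\le n$, as required.

**The query and $G_0$.** We first show that $\Delta(q,u^*)=O(g(1))$. The lists of the private sets contribute $O(g(1))$. In every other list, $|r_x(q)-r_x(u^*)|\le m\le g(1)$, for the following reasons.

- For $x$ in the target cluster, the difference is $1$.
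- For other $x\in G_0$, the numbers $\pi(x)\oplus bi$ and $\pi(x)\oplus(bi+c)$ share a block of size $m$.
- For $x\in G_1\cup G_2$, only objects with $\pi$-value in $[bi,bi+c)$ can lie between $q$ and $u^*$.

The one exception is $x\in G_2$ in the coded type with $a=1$. There $r_x(q)=r_x(u_0)$ in every nonprivate list. These lists contribute at most $\Delta(u_0,u^*)=O(g(b))=O(g(1))$.

Next, for every $v\in G_0$, the two lists of each private set contribute a total rank difference of $h$ between $q$ and $v$. Thus $\Delta(q,v)\ge g(1)/72$.

These two bounds settle $v=u^*$, for which $r_q(v)=r_v(q)=1$. For $v\ne u^*$, put $\sigma=\sigma(u^*,v)$. The triangle inequality gives
$$\max\{g(1)/72,\ \Delta(u^*,v)-O(g(1))\}\le\Delta(q,v)\le\Delta(u^*,v)+O(g(1)).$$
Since $\Delta(u^*,v)\asymp g(\sigma)\ge g(1)$, it follows that $\Delta(q,v)\asymp g(\sigma)$.

Finally, $r_q(v)$ and $r_v(q)$ both lie in $[a,b]$ if $a<\sigma\le b$, and in $[\sigma/2,\sigma]$ otherwise. Their $g$-values are therefore of order $g(\sigma)$. $\blacksquare$

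### F. Proof of Lemma 4

By averaging, we may fix the algorithm's random choices. At the start of the search, reveal the target supercluster $i$. The index $c$ remains uniform among $m$ values.

Membership of $q$ in the ordinary and private sets does not depend on $c$. Indeed, an ordinary set depends only on $u\bmod a$ or only on $\lfloor u/b\rfloor$.

**Part 1.** Define default distances to $q$ by treating every object of $G_0$ as lying outside the target cluster. In the sparse type, also place $q$ in no special set. The defaults do not depend on $c$.

The true value of $d(q,x)$ differs from its default only in two situations:

- $x$ lies in the target cluster;
- the type is sparse, and $x\in G_2$ uses a special set of index $c$.

So for each $x$, at most one value of $c$ changes $d(q,x)$.

Run the algorithm for at most $Q$ questions with the default answers. Each question involves at most two distances to $q$. The true run therefore equals this run for all but $2Q$ values of $c$. Its output belongs to the target for at most one further value.

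**Part 2.** The order in which $q$ ranks $G_1\cup G_2$ does not depend on $c$. So the answer to $\mathcal O(q,u,v)$ differs from its default only when $u$ or $v$ is in the target cluster. The same count applies.

**Part 3.** Let $Z$ be the membership matrix of the special sets. It has one row for each of the $h/a$ clusters, and its entries are independent Bernoulli variables of mean $p=g(a)/(2n)$.

A learning question can be answered by revealing at most two entries of $Z$. A search question can be answered from:

- the rows of the objects that it names;
- the membership vector of $q$ and the supercluster $i$;
- whether each named object is in the target cluster.

Run the learning phase and then choose the target. Let $E$ be the set of revealed positions in the target row. Draw an independent row $Y$ of Bernoulli($p$) entries, and replace the unrevealed entries of the target row by those of $Y$. The resulting matrix $Z'$ has the same joint law with the target and the learning transcript as $Z$ has. Use $Z'$ as the true instance.

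At most $2P$ entries were revealed, and each was $1$ with conditional probability $p$. The target row is uniform and independent of learning. Hence the expected number of ones of $Z$ in $E$ is at most $2Ppa/h$. The same bound holds for the ones of $Y$ in $E$. Except with probability
$$\frac{4Ppa}{h}=\frac{6Pa\,g(a)}{n^2},$$
both vanish on $E$. In that event, the membership vector of $q$ is exactly $Y$.

Now define a default search. It uses the original matrix $Z$, the membership vector $Y$ and the supercluster $i$, and it treats every object as lying outside the target. Given $i$, this run is independent of $c$. It names or outputs at most $3Q+1$ objects. The probability that one of them lies in a copy of the target cluster, in any group, is at most $(3Q+1)/m$.

Outside these two events, the true search equals the default search, and its output misses the target. $\blacksquare$

### G. Proof of Theorem 1(b)

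Put $C_1=C_0^2$, $\lambda=\gamma/C_1$ and $f_1=C_0f$. The hypotheses give $f_1(n)\le n\le\lambda f_1(n)$, and in particular $\lambda\ge1$.

Multiplying $f$ by $C_0$ preserves $A_r$, increases $W_r$, and divides $H_r$ by $C_0$. Therefore
$$\Phi_1:=\Phi(f_1,\lambda)\ge\Phi(f,\lambda)/C_0.$$
By taking $c_1$ small, we may assume $\Phi_1\ge24$. Since $\Phi_1\le n$, this gives $h\ge8$.

Let $r$ attain the maximum defining $\Phi_1$. Let $a$ be the least power of two with $a\ge r$, and let $m$ be the largest power of two with $m\le\Phi_1/6$. Then $b=am\le\Phi_1r/3$. For the function $f_1$, both $A_r$ and $W_r$ are at least $\Phi_1$. Hence
$$b\le h,\qquad f_1(b)\le\lambda f_1(a),\qquad b\le\lambda f_1(a).\tag{6}$$

Define
$$g(s)=\min\Bigl\{n,\ \max\{\lambda f_1(\min(s,a)),\ f_1(s),\ s\}\Bigr\}.$$
Concavity and (6) show that $g$ satisfies (1). Concavity also gives $s\le\lambda f_1(s)$, so $f_1\le g\le\lambda f_1$. By Lemma 3, the resulting instances have rank distortion $(f,\gamma)$.

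If $a=1$, use the coded type. If $a\ge2$, then $a\le2(r-1)$, and $H_r\ge\Phi_1$ gives
$$mg(a)\le\frac{\Phi_1}{6}\cdot2\lambda f_1(r-1)\le\frac n3=h.$$
So the sparse type is allowed, and we use it.

In either case, Lemma 4(1) gives $(2Q+1)/m\ge2/3$. Since $m\ge\Phi_1/12$, we obtain $Q\ge\Phi_1/36-1/2$. $\blacksquare$

### H. Proofs of Theorem 3 and the Lower Bound in Theorem 4

We may assume that $n/R$ exceeds a large constant, since otherwise $Q\ge1$ proves the lower bound. Let $a$ be the least power of two with $a\ge R$. For a power of two $m\ge2$ with $ma\le h$, put
$$g(s)=\max\{m\min(s,a),\,s\},\qquad f(s)=\frac{m\min(s,a)+s}{2C_0}.$$
Then $g$ satisfies (1) and $f\in\mathcal F_R$. By Lemma 3, the instances have rank distortion $(f,\gamma_0)$ with $\gamma_0=2C_0^2$. Every $R$-nearest neighbor lies in the target cluster.

**Search cost.** Let $m$ be the largest power of two with $m\le\sqrt{h/a}$. Then $mg(a)=m^2a\le h$, so the sparse type is allowed. Lemma 4(1) gives $Q=\Omega(\sqrt{n/R})$.

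**Learning cost.** If $Q>h/(32a)$, then $Q=\Omega(n/R)$ and we are done. Otherwise choose a power of two $m$ with $16Q\le m<32Q$. Then $ma\le h$. By the search bound just proved, $g(a)=ma=\Omega(\sqrt n)$, so the random type is allowed.

The random instance has the required distortion with probability $1-o(1)$. The algorithm therefore succeeds on it with probability at least $1/2$. Lemma 4(3) gives
$$\frac12\le\frac14+\frac{6Pma^2}{n^2}.$$
Thus $PQ=\Omega((n/R)^2)$, which completes the lower bound.

**Attainment.** Let $R>2\gamma_0$, and let $r$ be the largest integer below $R/(2\gamma_0)$. Then $r\ge R/(4\gamma_0)$. Every $f\in\mathcal F_R$ satisfies $f(R)>2\gamma_0f(r)$, so Theorem 2(b) applies with $\epsilon=1$.

Take $L$ of order $\min\{\sqrt{n/R},PR/n\}$, small enough to respect the learning budget. If that budget does not permit $L=1$, compare $O(n/R)$ random objects directly instead.

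**Theorem 4.** Use the sparse instance above, with $a$ the least power of two exceeding $C_0^2\kappa$. Every $v$ outside the target cluster satisfies
$$\Delta(q,v)\ge ma/C_0>\kappa C_0m\ge\kappa\Delta(q,u^*).$$
A $\kappa$-approximation must therefore lie in the target cluster. By Lemma 4(1), finding one takes $\Omega(\sqrt{n/\kappa})$ questions. $\blacksquare$

### I. Proof of Corollary 1

Put $\lambda=2C_0^2$, and let $a$ be the least power of two with $a\ge2\lambda$. Use the coded type with $m=h/a$ and $g(s)=n\min(1,s/a)$. By Lemma 3, the instances have rank distortion $(f,C_0^2)$, where $f=g/C_0$.

If $r<a/\lambda$, then $A_r\le\lambda$. Otherwise $r-1\ge a/(2\lambda)$, and so $H_r\le2C_0$. Hence $\Phi(f,\lambda)=O(1)$, and Theorem 1(a) gives the upper bound. Lemma 4(2) gives the lower bound $\Omega(m)=\Omega(n)$.

The disorder constant must satisfy $r_x(y)\le D(r_z(x)+r_z(y))$ for all $x,y,z$. Within one group, take $z=0$, $x=a/2$ and $y=a$. Then $\pi(x)=h/2$ and $\pi(y)=1$. Thus $r_z(x)=a/2$ and $r_z(y)=a$, while $r_x(y)\ge h/2$. It follows that $D\ge h/(3a)=\Omega(n)$. $\blacksquare$
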